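\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\STAT}{\mathrm{STAT}}
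\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\title{Sharp SQ Bounds for Agnostically Learning Halfspaces and ReLUs\\ under Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate the queries of a Statistical Query (SQ) algorithm must be if it is to learn halfspaces on $\R^d$ to error $\opt+\eps$ under Gaussian marginals. With a budget of $e^s$ queries, where $\eps^{-2}\log(d/s)\le s=o(d)$ and $\eps\to0$, the optimal tolerance is
\[
(s/d)^{(\pi/32+o(1))/\eps^2}.
\]
The best previous lower bound had an unspecified constant in the exponent and required $\eps\ge d^{-c}$ for a small constant $c$. The argument behind it gives only about the square root of this tolerance. For $\eps=o(1/\sqrt d)$ we show that the optimal value of $(\text{queries})/(\text{tolerance})^2$ is $(\eps\sqrt d)^{-(1+o(1))d}$. For ReLU regression with bounded labels and excess square loss $\eps$, we prove that the SQ complexity is $(d\sqrt\eps)^{\Theta(1/\sqrt\eps)}$, down to $\eps$ of order $1/d^2$. The upper bound is a new algorithm that runs in this time, improving on the $d^{O(1/\eps^{4/3})}$ of polynomial regression.
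\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and Problem Motivation}

An agnostic learner receives examples with arbitrary labels and must predict almost as well as the best function in a given class. We consider Gaussian examples and two classes of single neurons. A \emph{halfspace} is a function $\sign(\dotp wx-t)$ and a \emph{ReLU} is a function $\relu(\dotp wx-t)$. Here $w\in\R^d$ and $t\in\R$ are arbitrary, $\sign(0)=1$, and $\relu(z)=\max\{z,0\}$.

\begin{problem}[Halfspaces]\label{prob:LTF}
The input is a distribution of pairs $(x,y)\in\R^d\times\{\pm1\}$ with $x\sim\normal(0,I)$. Find $h:\R^d\to\{\pm1\}$ with $\pr[h(x)\ne y]\le\opt+\eps$, where $\opt$ is the infimum of this error over all halfspaces.
\end{problem}

Polynomial regression in $L_1$ solves this problem in time $d^{O(1/\eps^2)}$~\cite{KKMS08,DKN10}. Diakonikolas, Kane and Zarifis~\cite{DKZ20} proved a lower bound of $d^{\Omega(1/\eps)}$ for SQ algorithms; see also~\cite{GGK20}. The strongest SQ lower bound we know of is due to Diakonikolas, Kane, Pittas and Zarifis~\cite{DKPZ21}. It says that if $\eps\ge d^{-c}$ for a small constant $c$, then a learner needs either $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(1/\eps^2)}$. Later work obtained nearly matching hardness from the Learning with Errors (LWE) problem~\cite{DKR23}, and treated richer classes and proper learners~\cite{HSSV22,PSW26,TV26,LWY27}.

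\begin{problem}[ReLU Regression]\label{prob:ReLU}
The input is a distribution of pairs $(x,y)\in\R^d\times[-1,1]$ with $x\sim\normal(0,I)$. Writing $L(h)=\E[(h(x)-y)^2]$, find $h:\R^d\to\R$ with $L(h)\le\opt+\eps$, where $\opt$ is the infimum of $L$ over all ReLUs.
\end{problem}

Some normalization is needed here, since otherwise $\eps$ can be scaled away. We bound the labels, as in~\cite{DKR23} and in the oracle of~\cite{DKZ20}. The lower bound of~\cite{DKZ20} is $d^{\Omega(1/\eps^{c'})}$ for a small constant $c'>0$. In~\cite{DKPZ21} it is improved to $d^{\Omega(1/\eps)}$ for a different normalization, with root-mean-square error and unrestricted labels. For Problem~\ref{prob:ReLU} their construction gives $c'=1/2$, and the LWE-based bound of~\cite{DKR23} approaches the same value. The fastest algorithm we know of is polynomial regression in $L_2$, which takes time $d^{O(1/\eps^{4/3})}$ for ReLUs of bounded weight~\cite{DKPZ21}.

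The question asked in~\cite{DKZ20}, namely the precise complexity of the two problems, has therefore been answered only in part.
\begin{center}
\emph{What is the exact exponent for halfspaces, what happens when $\eps<d^{-c}$,\\ and which power of $1/\eps$ is the right one for ReLUs?}
\end{center}
We answer these questions in the SQ model of Kearns~\cite{Kea98}.

\begin{definition}[SQ Learner]\label{def:stat}
Given a function $q(x,y)$ with values in $[-1,1]$, the oracle $\STAT(\tau)$ returns any number within $\tau$ of $\E[q(x,y)]$. For $Q\ge1$ and $0<\tau\le1$, a \emph{$(Q,\tau)$-learner} is a possibly randomized algorithm that makes at most $Q$ adaptive queries to $\STAT(\tau)$. It must succeed with probability at least $2/3$, for every input distribution and every valid oracle. Its running time is not restricted.
\end{definition}

\subsection{Our Results and Techniques}

Our main theorem gives the tradeoff between queries and tolerance, including the leading constant.

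\begin{theorem}\label{thm:LTF}
For every $\delta>0$ there is a constant $K$ such that the following holds for Problem~\ref{prob:LTF}. Let $\eps\le1/K$, and let $s$ be an integer with $\eps^{-2}\le s\le d/K$.
\begin{enumerate}[label=(\alph*)]
\item Every $(e^s,\tau)$-learner has $\tau\le(s/d)^{(\pi/32-\delta)/\eps^2}$.
\item If $s\ge\eps^{-2}\log(d/s)$, there is an $(e^s,\tau)$-learner with $\tau=(s/d)^{(\pi/32+\delta)/\eps^2}$.
\end{enumerate}
\end{theorem}

For example, if $\eps\to0$ and $1/\eps=d^{o(1)}$, the optimal tolerance is $d^{-(\pi/32+o(1))/\eps^2}$ for every budget between $d^{1/\eps^2}$ and $\exp(d^{o(1)})$ queries. At the other end, $\eps=\Theta(1/\sqrt d)$ already forces $e^{\Omega(d)}$ queries or tolerance $e^{-\Omega(d)}$. Below that point the complexity follows a different law.

\begin{theorem}\label{thm:small}
There is an absolute constant $C$ such that the following holds for Problem~\ref{prob:LTF} when $d\ge4$ and $\eps\le1/(C\sqrt d)$. Every $(Q,\tau)$-learner has $Q/\tau^2\ge(C\eps\sqrt d)^{-(d-1)}$, and some $(Q,\tau)$-learner has $Q/\tau^2\le\big(C/(\eps\sqrt d)\big)^{d+C}$.
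\end{theorem}

\begin{corollary}\label{cor:all}
Whenever $d$ and $1/\eps$ exceed an absolute constant, the infimum of $Q/\tau^2$ over all learners for Problem~\ref{prob:LTF} is $\binom{d+\lceil1/\eps^2\rceil}{d}^{\Theta(1)}$.
\end{corollary}

For ReLUs we identify the power of $1/\eps$.

\begin{theorem}\label{thm:ReLU}
There are absolute constants $c,C>0$ such that the following holds for Problem~\ref{prob:ReLU}.
\begin{enumerate}[label=(\alph*)]
\item If $\eps\le c$ and $s$ is an integer with $\eps^{-1/2}\le s\le cd$, then every $(e^s,\tau)$-learner has $\tau\le(s/d)^{c/\sqrt\eps}$.
\item For all $d\geq 1$ and $\eps\in(0,1)$ there is a $(Q,\tau)$-learner for which $Q$, $1/\tau$ and the running time are at most $(2+d\sqrt\eps)^{C/\sqrt\eps}$.
\end{enumerate}
\end{theorem}

Taking $s=\lceil\eps^{-1/2}\log(d\sqrt\eps)\rceil$ shows that the optimal $Q/\tau^2$ is $(d\sqrt\eps)^{\Theta(1/\sqrt\eps)}$ as soon as $1/\eps$ and $d\sqrt\eps$ exceed a constant. Answering the queries in (b) by empirical averages gives an ordinary learning algorithm whose sample size and running time have the same form.

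\paragraph{Discussion.}
Theorem~\ref{thm:LTF}(a) does not follow by tracking constants in~\cite{DKZ20,DKPZ21}. Those proofs use the pairwise correlation method of~\cite{DKS17}. With $m$ vanishing moments and $e^s$ hidden directions, the correlation bound is about $(s/d)^{m/2}$, and the resulting tolerance is its square root. We obtain $(s/d)^{m/2}$ as the tolerance itself, which doubles the exponent. Part (b) shows that the exponent cannot be increased further.

In Theorem~\ref{thm:ReLU}(a), the power $1/\sqrt\eps$ is implicit in~\cite{DKPZ21}, and what we add is the range of $\eps$ and $s$. The main point of that theorem is (b). It shows that $c'=1/2$ is the best possible value in the theorem of~\cite{DKZ20} for bounded labels, and that the power in the hardness result of~\cite{DKR23} is essentially optimal.

Our upper bounds for halfspaces concern queries and tolerance only. We do not determine the leading constant for ReLUs, or for halfspaces when $\eps=\Theta(1/\sqrt d)$. The learners in Theorems~\ref{thm:LTF} and~\ref{thm:ReLU} are improper, as both problems allow.

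\paragraph{Technical Overview.}
In our hard instances for Theorem~\ref{thm:LTF} the label depends on $\dotp vx/\|x\|$, where $v$ is a hidden unit vector, and the moments vanish \emph{on the sphere}. As a function of $v$, the bias of any query then contains only spherical harmonics of degree above $m$, and degree $k$ is damped by $(k/d)^{k/2}$. We apply hypercontractivity to each degree with its own exponent. This shows that the bias is at most $O(s/d)^{m/2}$ for all but an $O(e^{-2s})$ fraction of the directions.

The constant comes from approximation theory. In Gaussian $L_1$, polynomials of degree $m$ behave like functions with frequencies up to $\sqrt{2m}$, and they approximate a jump with error about $\sqrt{\pi/(4m)}$. Setting this equal to $2\eps$ gives $m/2=\pi/(32\eps^2)$. For the matching algorithm we split the coordinates into blocks of size about $s/m$ and query a net in each block. This reduces the effective dimension of $L_1$ regression from $d$ to about $dm/s$.

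For ReLUs, degree $m$ gives $L_1$ error of order $1/m$, which suggests taking $m\approx1/\eps$. We do better by alternating two steps. Suppose that the current hypothesis is at distance $\Delta$ from the best ReLU $f$. Its degree-two Hermite coefficients give a direction such that, after conditioning on this direction, $f$ can be approximated with $L_1$ error $O(\Delta/m)$. A regression step then returns a hypothesis whose excess loss \emph{plus} squared distance to $f$ is $O(\Delta/m)$. After logarithmically many rounds the excess loss is $O(1/m^2)$.

\paragraph{Related Techniques.}
Hard labels were obtained from $L_1$ duality in~\cite{DFTWW15,DKPZ21}. Joshi, Koubbi, Misiakiewicz and Srebro~\cite{JKMS25} analyzed single-index models by spherical harmonics and observed that discarding $\|x\|$ makes them harder. We use this idea. Their second-moment bound has the form $Q/\tau^2\gtrsim d^m$, so it gives nothing once $Q$ exceeds $d^m$. Higher moments of a query's bias were used in other SQ lower bounds~\cite{DH21,DKRS23}. Asymptotics like those in Proposition~\ref{prop:L1} go back to Ganzburg~\cite{Gan02}. We do not claim them as new, and include a proof because we need the constant uniformly in the threshold. Theorem~\ref{thm:small} uses periodic labels, as does~\cite{DKR23}, and random Fourier features~\cite{RR07}.

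The regression step for ReLUs is a variant of GLMtron~\cite{KKKS11}. That an improper predictor can gain a squared-distance term is familiar from aggregation~\cite{Aud07}. Conditioning on directions found earlier is used in~\cite{ABL17,Dan15,DIKR25,LWY27}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
Logarithms are natural, $\phi$ is the density of $z\sim\normal(0,1)$, and $H_k$ is the orthonormal Hermite polynomial of degree $k$. The Euclidean norm of a vector is $\|\cdot\|$. For a function, $\|\cdot\|_r$ is the $L_r$ norm under the standard Gaussian, the input distribution, or the uniform probability measure on $\Sp^{d-1}$, according to its domain. The map $\clip$ sends a real number to the nearest point of $[-1,1]$. For $F:\R\to\R$ we put
\[
\err_m(F)=\min_{\deg p\le m}\|F-p\|_1 .
\]

\paragraph{Hypercontractivity and Spherical Harmonics.}
\begin{fact}[see~\cite{OD14}]\label{fact:hyper}
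Under the Gaussian measure, a polynomial $p$ of degree at most $m$ satisfies $\|p\|_r\le(r-1)^{m/2}\|p\|_2$ for $r\ge2$. Since $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$, it also satisfies $\|p\|_2\le3^m\|p\|_1$.
\end{fact}

\begin{fact}[see~\cite{AH12}]\label{fact:FH}
Let $d\ge3$ and let $u$ be uniform on $\Sp^{d-1}$. The spherical harmonics of degree $k\ge1$ form a space of dimension $N_k=\binom{d+k-2}{k}+\binom{d+k-3}{k-1}$, and $N_0=1$. Let $C_k$ be the degree-$k$ orthogonal polynomial for the law of $u_1$, scaled so that $C_k(1)=1$. Then $\E[C_k(u_1)^2]=1/N_k$. For bounded $g$, a harmonic $Y$ of degree $k$ and a unit vector $v$, the Funk--Hecke formula states that
\[
\E[g(\dotp uv)Y(u)]=\E[g(u_1)C_k(u_1)]\cdot Y(v).
\]
\end{fact}

Note that $N_k$ increases with $k$, and that $N_k\ge(d/k)^k$ for $k\ge2$. The Gaussian $L_r$ norm of a homogeneous polynomial of degree $k$ is its spherical $L_r$ norm times $\E[\|x\|^{kr}]^{1/r}$, and this factor is nondecreasing in $r$. Hence Fact~\ref{fact:hyper} gives, for a spherical harmonic $Y$ of degree $k$,
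\begin{equation}\label{eq:sphere-hyper}
\|Y\|_r\le(r-1)^{k/2}\|Y\|_2\qquad(r\ge2).
\end{equation}

\paragraph{Tools for SQ Bounds.}
Given functions $g_v:\R^d\to[-1,1]$ indexed by $v\in\Sp^{d-1}$, let $\D_v$ be the distribution with $x\sim\normal(0,I)$, $y\in\{\pm1\}$ and $\E[y\mid x]=g_v(x)$. Under $\D_v$, a Boolean hypothesis $h$ has error $(1-\E[hg_v])/2$. For uniformly random $v$, define
\[
\tail(t)=\sup_{\psi:\R^d\to[-1,1]}\ \pr_v\Big[\big|\E_x[\psi(x)g_v(x)]\big|>t\Big].
\]
The next lemma is the usual adversary argument.

\begin{lemma}\label{lem:adv}
Suppose that an algorithm makes at most $Q$ queries to $\STAT(\tau)$. Suppose that on every $\D_v$, with probability at least $2/3$, it outputs $h:\R^d\to[-1,1]$ with $\E[hg_v]>\theta$. Then $Q\cdot\tail(\tau)+\tail(\theta)\ge2/3$.
\end{lemma}
\begin{proof}
On Boolean labels a query has the form $\psi_0(x)+y\psi(x)$ with $|\psi|\le1$, and its mean is $\E[\psi_0]+\E[\psi g_v]$. Let the oracle answer $\E[\psi_0]$ whenever this is valid. Fix the coins of the algorithm and consider the run in which every answer is $\E[\psi_0]$. Its queries and its output do not depend on $v$. The actual run differs from it for at most a $Q\cdot\tail(\tau)$ fraction of the $v$, and its output succeeds for at most a $\tail(\theta)$ fraction. Now average over the coins.
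\end{proof}

Our algorithms use two further standard tools.

\begin{lemma}\label{lem:trunc}
If $r>1$ and $\|F\|_r\le A$, then one query to $\STAT(\tau)$ estimates $\E[F(x,y)]$ within $2A\tau^{1-1/r}$.
\end{lemma}
\begin{proof}
Query $\clip(F/M)$ for $M=A\tau^{-1/r}$ and multiply by $M$. The error is at most $M\tau+A^r/M^{r-1}$.
\end{proof}

\begin{fact}[Projected Gradient Descent~\cite{Zin03}]\label{fact:ogd}
Let $\mathcal K\ni0$ be a closed convex subset of a Euclidean space. Put $p_1=0$, and let $p_{i+1}$ be the projection of $p_i-\frac{B}{3\sqrt T}G_i$ onto $\mathcal K$, where $G_1,\dots,G_T$ are arbitrary vectors of norm at most $3$. Then $\frac1T\sum_{i=1}^T\dotp{G_i}{p_i-p}\le3B/\sqrt T$ for every $p\in\mathcal K$ of norm at most $B$.
\end{fact}

\section{SQ Bounds for Agnostically Learning Halfspaces}\label{sec:ltf}

This section proves Theorem~\ref{thm:LTF} from four propositions. Call $g:[-1,1]\to[-1,1]$ \emph{$m$-balanced} if $\E[g(u_1)u_1^k]=0$ for $0\le k\le m$, where $u$ is uniform on $\Sp^{d-1}$. To such a function we attach the family
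\[
g_v(x)=g\big(\dotp vx/\|x\|\big).
\]
The first proposition says that this family is hard to learn even weakly. The second says that it can be made to correlate with halfspaces or with ReLUs.

\begin{proposition}\label{prop:hard}
Let $2\le m\le s\le d/15$, with $m$ and $s$ integers. Let $g$ be $m$-balanced and put $\theta=2(15s/d)^{m/2}$. No algorithm with at most $e^s$ queries to $\STAT(\theta)$ can output, on every $\D_v$ and with probability at least $2/3$, a function $h:\R^d\to[-1,1]$ with $\E[hg_v]>\theta$.
\end{proposition}

\begin{proposition}\label{prop:exist}
Let $0<\eta\le1/2$, let $m$ be sufficiently large in terms of $\eta$, and let $d\ge3+12m/\eta$. There are $m$-balanced functions $g$ and $\tilde g$ such that, for every unit vector $v$,
\[
\E[g_v(x)\,\sign(\dotp vx)]\ge(1-2\eta)\sqrt{\frac{\pi}{4m}},
\qquad
\E[\tilde g_v(x)\,\relu(\dotp vx)]\ge\frac1{75m}.
\]
\end{proposition}

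The other two propositions give the algorithm and the approximation estimates. We write $\kappa_m=\sup_{t\in\R}\err_m(\sign(\cdot-t))$.

\begin{proposition}\label{prop:alg}
Let $0<\eta\le1/3$. Suppose that $m$ and $d/s$ are sufficiently large in terms of $\eta$, and that $s\ge4m\log(d/s)$. Then at most $e^s$ queries of tolerance $(s/d)^{(1+3\eta)m/2}$ suffice to solve Problem~\ref{prob:LTF} with excess error $\kappa_m/2+4/m$.
\end{proposition}

\begin{proposition}\label{prop:L1}
As $m\to\infty$, both $\err_m(\sign)$ and $\kappa_m$ equal $(1+o(1))\sqrt{\pi/(4m)}$. Moreover, $\err_m(\relu)\ge1/(25m)$ for all large $m$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:LTF}]
We choose $\eta\le1/10$ small in terms of $\delta$, and then $K$ large in terms of $\eta$.

For (a), let $m=\lfloor(1-3\eta)^2\pi/(16\eps^2)\rfloor$. Then $m\le s\le d/K$, so Proposition~\ref{prop:exist} applies. It gives an $m$-balanced $g$ such that each $g_v$ has correlation at least $2\eps(1-2\eta)/(1-3\eta)\ge2(1+\eta)\eps$ with a halfspace. A hypothesis of error at most $\opt+\eps$ on $\D_v$ therefore has $\E[hg_v]\ge2\eta\eps$. For large $K$ we have $2(15s/d)^{m/2}\le2^{1-m}<2\eta\eps$. Proposition~\ref{prop:hard} now gives
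\[
\tau<2(15s/d)^{m/2}\le(s/d)^{(1-\eta)m/2}\le(s/d)^{(\pi/32-\delta)/\eps^2}.
\]

For (b), let $m=\lceil(1+\eta)^2\pi/(16\eps^2)\rceil\le1/(4\eps^2)$. Then $s\ge4m\log(d/s)$, so Proposition~\ref{prop:alg} applies. By Proposition~\ref{prop:L1} its excess error is at most $(1+o(1))\eps/(1+\eta)+O(\eps^2)\le\eps$. Finally, $(1+3\eta)m/2\le(\pi/32+\delta)/\eps^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}

We show that $\tail(\theta)\le2e^{-2s}$. Since $(e^s+1)\cdot2e^{-2s}<2/3$ for $s\ge2$, the proposition then follows from Lemma~\ref{lem:adv}.

Fix $\psi:\R^d\to[-1,1]$ and let $\Phi(v)=\E[\psi g_v]$. The norm and the direction of $x$ are independent, and $g_v$ depends only on the direction. After averaging over the norm we may thus regard $\psi$ as a function on $\Sp^{d-1}$. Let $\psi=\sum_k\psi_k$ be its expansion in spherical harmonics. By Fact~\ref{fact:FH}, the expansion of $\Phi$ is $\sum_k\Phi_k$, where
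\[
\Phi_k=\lambda_k\psi_k,\qquad\lambda_k=\E[g(u_1)C_k(u_1)].
\]
As $g$ is $m$-balanced, $\lambda_k=0$ for $k\le m$. Bessel's inequality gives $\sum_kN_k\lambda_k^2\le1$. Put $a_k=\sqrt{N_k}\,|\lambda_k|\,\|\psi_k\|_2$. Then $\|\Phi_k\|_2=a_k/\sqrt{N_k}$, and $\sum_ka_k\le1$ by Cauchy--Schwarz. Let $\rho=15s/d\le1$, and note that $2s/d\le e^{-2}\rho$.

For $m<k\le2s$, apply~\eqref{eq:sphere-hyper} with $r=1+2s/k$:
\[
\|\Phi_k\|_r\le\Big(\frac{2s}k\Big)^{k/2}\Big(\frac kd\Big)^{k/2}a_k\le e^{-k}\rho^{m/2}a_k .
\]
Markov's inequality gives $\pr_v[|\Phi_k(v)|>\rho^{m/2}a_k]\le e^{-kr}=e^{-k-2s}$. By a union bound, $|\sum_{k\le2s}\Phi_k(v)|\le\rho^{m/2}$ except with probability $e^{-2s}$.

For the remaining degrees,
\[
\Big\|\sum_{k>2s}\Phi_k\Big\|_2^2\le\frac1{N_{2s}}\le\Big(\frac{2s}d\Big)^{2s}\le e^{-4s}\rho^m .
\]
So $|\sum_{k>2s}\Phi_k(v)|\le\rho^{m/2}$ except with probability $e^{-4s}$. Together these bounds give $\pr_v[|\Phi(v)|>2\rho^{m/2}]\le2e^{-2s}$. \qed

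\subsection{Proof of Proposition~\ref{prop:exist}}

We transfer the lower bounds of Proposition~\ref{prop:L1} to the sphere and then dualize. Let $\ell=\sqrt{(1+\eta)(d-3)}$ and $Z=\ell u_1$. The density of $u_1$ is $c_d(1-t^2)^{(d-3)/2}$, and $1-t^2\le e^{-t^2}$ shows that $c_d\ge\sqrt{(d-3)/(2\pi)}$. For $t^2\le\eta$ we have $1-t^2\ge e^{-(1+\eta)t^2}$. Since $\eta\ell^2\ge12m$, the density of $Z$ is at least $\phi(z)/\sqrt{1+\eta}$ wherever $z^2\le12m$.

Let $F$ be $\sign$ or $\relu$, let $\deg p\le m$, and let $\Delta=\|F-p\|_1$ be the error under the Gaussian measure. By Proposition~\ref{prop:L1}, $\Delta\ge1/(25m)$. Fact~\ref{fact:hyper} gives $\|F-p\|_2\le1+3^m(1+\Delta)$. By Cauchy--Schwarz, for large $m$,
\[
\E\big[|F(z)-p(z)|\,\ind\{z^2>12m\}\big]\le\big(1+3^m(1+\Delta)\big)\sqrt2\,e^{-3m}\le\eta\Delta .
\]
Consequently
\begin{equation}\label{eq:transfer}
\E|F(Z)-p(Z)|\ge\frac{1-\eta}{\sqrt{1+\eta}}\,\err_m(F)\qquad\text{whenever }\deg p\le m .
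\end{equation}
Apply the Hahn--Banach theorem in $L_1$ of the law of $u_1$. It gives a function bounded by $1$ that is orthogonal to all polynomials of degree at most $m$, and whose correlation with $F(\ell u_1)$ is at least the right side of~\eqref{eq:transfer}. Call it $g$ when $F=\sign$ and $\tilde g$ when $F=\relu$.

The claim about $g$ follows from Proposition~\ref{prop:L1} and $(1-\eta)/\sqrt{1+\eta}\ge1-3\eta/2$. For $\tilde g$, homogeneity and $\E\|x\|\ge\sqrt{d-1}$ give
\[
\E[\tilde g_v(x)\relu(\dotp vx)]=\frac{\E\|x\|}{\ell}\,\E[\tilde g(u_1)\relu(Z)]\ge\frac{1-\eta}{1+\eta}\cdot\frac1{25m}\ge\frac1{75m},
\]
as required. \qed

\subsection{Proof of Proposition~\ref{prop:alg}}

We first build a dictionary in which every low-degree polynomial of one linear form has a representation with small coefficients.

\begin{lemma}\label{lem:dict}
Let $4m\le s\le d$. There is a set $\mathcal P$ of at most $(30d/s)^m5^{s/4}$ polynomials on $\R^d$, each of degree at most $m$ and $L_2$ norm at most $1$, with the following property. For every unit vector $w$ and every univariate $p$ of degree at most $m$,
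\[
p(\dotp wx)=\sum_{\chi\in\mathcal P}c_\chi\,\chi(x)\qquad\text{with}\qquad\sum_\chi|c_\chi|\le(120d/s)^{m/2}\|p\|_2 .
\]
\end{lemma}
\begin{proof}
Split the coordinates into $n=\lceil d/b\rceil$ blocks of size at most $b=\lfloor s/(4m)\rfloor$. Since $b\ge s/(8m)$,
\[
\binom{n+m}m\le\big(e(8d/s+2)\big)^m\le(30d/s)^m .
\]
In each block fix a $1/2$-net of the unit sphere with at most $5^b$ points. Every unit vector of the block has inner product at least $1/2$ with a net point. So the convex hull of the net contains the ball of radius $1/2$.

For vectors $u_1,\dots,u_j$ define the normalized Wick product
\[
H[u_1,\dots,u_j](x)=\frac1{\sqrt{j!}}\,\frac{\partial^j}{\partial t_1\cdots\partial t_j}\Big|_{t=0}e^{\dotp\xi x-\|\xi\|^2/2},\qquad\xi=\sum_it_iu_i .
\]
This is a polynomial of degree at most $j$ in $x$, and it is linear in each $u_i$. For a unit vector $u$ we have $H[u,\dots,u]=H_j(\dotp ux)$. In general its squared $L_2$ norm is the permanent of the Gram matrix of the $u_i$ divided by $j!$, which is at most $1$ for unit vectors.

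An element of $\mathcal P$ is formed as follows. Choose $\alpha\in\mathbb Z_{\ge0}^n$ with $|\alpha|\le m$, choose a sequence of $\alpha_i$ net points in block $i$, and multiply the $n$ resulting Wick products. There are at most $\binom{n+m}m5^{bm}$ choices. The blocks are independent, so every product has norm at most $1$.

Write $w=\sum_i\beta_iw_i$, where $w_i$ is a unit vector supported on block $i$. Then $p(\dotp wx)$ is a polynomial of degree at most $m$ in the $n$ independent Gaussians $\dotp{w_i}x$. Its Hermite expansion $\sum_\alpha c_\alpha\prod_iH_{\alpha_i}(\dotp{w_i}x)$ satisfies $\sum_\alpha|c_\alpha|\le\binom{n+m}m^{1/2}\|p\|_2$. Each $w_i$ is twice a convex combination of net points. By multilinearity, each product in the expansion is $2^{|\alpha|}$ times a convex combination of elements of $\mathcal P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Let $B=2\cdot3^m$ and $A=(120d/s)^{m/2}B$. Let $\mathcal K$ consist of the sums $\sum_{\chi\in\mathcal P}c_\chi\chi$ with $\sum|c_\chi|\le A$. Consider any halfspace $f=\sign(\dotp wx-t)$ with $\|w\|=1$; the infimum of the error over these is $\opt$. There is a polynomial $p$ in $\dotp wx$ of degree at most $m$ with $\|f-p\|_1\le\kappa_m\le1$. Fact~\ref{fact:hyper} gives $\|p\|_2\le B$, and Lemma~\ref{lem:dict} gives $p\in\mathcal K$.

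Let $\tau=(s/d)^{(1+3\eta)m/2}$ and $r=1/\eta$. Suppose $|\sigma(x,y)|\le1$ and $\chi\in\mathcal P$. By Fact~\ref{fact:hyper} and Lemma~\ref{lem:trunc}, one query estimates $\E[\sigma\chi]$ within $\tau'=2r^{m/2}\tau^{1-\eta}$. Since $(1+3\eta)(1-\eta)\ge1+\eta$, and $m$ and $d/s$ are large,
\[
A\tau'\le4\big(1080\,r\,(s/d)^\eta\big)^{m/2}\le\frac1{4m}.
\]

Run the iteration of Fact~\ref{fact:ogd} on $\mathcal K$, with the $L_2$ inner product, for $T=(3Bm)^2$ steps. At step $i$ put $\sigma_i=\sign(p_i(x)-y)$ and estimate $\E[\sigma_i\chi]$ for all $\chi\in\mathcal P$. Let $G_i$ be any element of the span of $\mathcal P$ with $\|G_i\|_2\le1$ such that each $\E[G_i\chi]$ is within $\tau'$ of the corresponding estimate. The projection of $\sigma_i$ onto the span is one such element. Then $|\E[(\sigma_i-G_i)(p_i-p)]|\le4A\tau'\le1/m$. By convexity, the average $\bar p$ of $p_1,\dots,p_T$ satisfies
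\[
\|\bar p-y\|_1-\|p-y\|_1\le\frac1T\sum_{i=1}^T\E[\sigma_i(p_i-p)]\le\frac{3B}{\sqrt T}+\frac1m=\frac2m .
\]
Since $f$ was arbitrary, $\|\bar p-y\|_1\le2\opt+\kappa_m+2/m$.

We round as in~\cite{KKMS08}. Cut $[-1,1]$ into $m$ equal intervals, with midpoints $t_1,\dots,t_m$. For any $(x,y)$, at most $m|\bar p(x)-y|/2+1$ indices $j$ have $\sign(\bar p(x)-t_j)\ne y$. So one of these $m$ hypotheses has error at most $\opt+\kappa_m/2+2/m$. We query the error of each and keep the best, losing at most $2\tau\le2/m$. The total number of queries is
\[
T|\mathcal P|+m\le37m^29^m(30d/s)^m5^{s/4}\le(d/s)^{2m}e^{s/2}\le e^s.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:L1}}

The first two lemmas locate the cutoff frequency $\sqrt{2m}$. The first is a weighted Bernstein--Walsh inequality in the manner of~\cite{MS84}, applied to a Fourier transform.

\begin{lemma}\label{lem:high}
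For every $\eta>0$ there is $c_\eta>0$ such that, if $m\geq 1$, $\deg p\le m$ and $a\ge1+\eta$, then
\[
\big|\E[p(z)e^{\ii a\sqrt{2m}\,z}]\big|\le e^{-c_\eta am}\|p\|_1 .
\]
\end{lemma}
\begin{proof}
We have $\E[p(z)e^{\ii\omega z}]=P(\omega)e^{-\omega^2/2}$ for a complex polynomial $P$ of degree at most $m$. For real $\omega$ this has modulus at most $\|p\|_1$. The function
\[
G(\zeta)=\zeta^m\,P\big(\sqrt{m/2}\,(\zeta+1/\zeta)\big)\,e^{-m(1+\zeta^2)/2}
\]
is entire. At $\zeta=e^{\ii\vartheta}$ its modulus is $|P(\omega)|e^{-\omega^2/2}$ with $\omega=\sqrt{2m}\cos\vartheta$. By the maximum principle, $|G(e^{-b})|\le\|p\|_1$ for $b>0$. With $a=\cosh b$ and $\omega=a\sqrt{2m}$, this reads
\[
|P(\omega)|e^{-\omega^2/2}\le\|p\|_1\exp\Big(-\frac m2(\sinh2b-2b)\Big).
\]
The ratio $(\sinh2b-2b)/\cosh b$ is continuous and positive for $b>0$, and it tends to infinity. So it is bounded away from zero when $\cosh b\ge1+\eta$.
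\end{proof}

\begin{lemma}\label{lem:low}
Fix $\eta>0$. If $|\xi|\le\sqrt{2m}/(1+\eta)$, there is a complex polynomial $p$ of degree at most $m$ with $\|e^{\ii\xi z}-p\|_1\le C_\eta e^{-c_\eta m}$, where $C_\eta,c_\eta>0$ depend only on $\eta$.
\end{lemma}
\begin{proof}
Let $\phi_\sigma$ be the centered Gaussian density of variance $\sigma^2=(1+\eta)/2$. Since $\sigma^2>1/2$, the integral $C_\eta^2=\int\phi^2/\phi_\sigma$ is finite. By Cauchy--Schwarz, $\|F\|_1\le C_\eta(\int|F|^2\phi_\sigma)^{1/2}$ for every $F$. Let $p$ consist of the terms $k\le m$ in
\[
e^{\ii\xi z}=e^{-\xi^2\sigma^2/2}\sum_{k\ge0}\frac{(\ii\xi\sigma)^k}{\sqrt{k!}}H_k(z/\sigma).
\]
Then $\int|e^{\ii\xi z}-p|^2\phi_\sigma$ is the probability that a Poisson variable of mean $\xi^2\sigma^2\le m/(1+\eta)$ exceeds $m$. This is exponentially small in $m$.
\end{proof}

Next we approximate a jump using bounded frequencies. Let $S$ be the $2\pi$-periodic function with $S(\vartheta)=1-\vartheta/\pi$ on $(0,2\pi)$. We use a classical result of Favard: for every $n\ge1$ there is a real trigonometric polynomial $U$ of degree less than $n$ with $\int_0^{2\pi}|S-U|=\pi/n$. This is a rescaling of the identity $\min_{a}\int_0^\pi|x-\sum_{k<n}a_k\sin kx|\dd x=\pi^2/(2n)$ in~\cite[Chapter~4]{Che66}.

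\begin{lemma}\label{lem:trig}
For all $\omega\ge1$ and $t\in\R$ there is a real-valued function $T_t(z)=\sum_{|j|\le\omega^2}c_je^{\ii jz/\omega}$, with $|c_j|\le2$, such that
\[
\|\sign(\cdot-t)-T_t\|_1\le\pi\phi(0)/\omega+O(\omega^{-3/2}).
\]
The implied constant is absolute.
\end{lemma}
\begin{proof}
If $|t|>\sqrt\omega$, a constant function works. Otherwise take $U$ as above with $n=\lceil\omega^2\rceil$, put $\vartheta=(z-t)/\omega$, and let $T_t(z)=U(\vartheta)+\frac1\pi\sin\vartheta$. The bound on the coefficients follows from $\int_0^{2\pi}|U|\le2\pi$.

For $0<|\vartheta|<2\pi$ we have $S(\vartheta)=\sign(\vartheta)-\vartheta/\pi$. Hence $|\sign(\vartheta)-S(\vartheta)-\frac1\pi\sin\vartheta|\le|\vartheta|^3$ for almost all real $\vartheta$, and $\E|\vartheta|^3=O(\omega^{-3/2})$.

As $\phi$ is unimodal, $\sum_{j\in\mathbb Z}\phi(a+jb)\le\phi(0)+1/b$ for all $a$ and all $b>0$. So the density of $\vartheta$ modulo $2\pi$ is at most $\omega\phi(0)+1$. It follows that $\E|S(\vartheta)-U(\vartheta)|\le(\omega\phi(0)+1)\pi/\omega^2$.
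\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:L1}]
Fix $\eta>0$, and note that $\pi\phi(0)/\sqrt{2m}=\sqrt{\pi/(4m)}$.

For the upper bound, apply Lemma~\ref{lem:trig} with $\omega=\sqrt{2m}/(1+\eta)$. Replace each of the $O(m)$ exponentials by its polynomial from Lemma~\ref{lem:low}, and take the real part. This gives $\kappa_m\le(1+\eta+o(1))\sqrt{\pi/(4m)}$.

For the lower bounds, repeated integration by parts on $[0,\infty)$ shows that
\begin{equation}\label{eq:parts}
\E[\sign(z)\sin\omega z]=\frac{2\phi(0)}\omega+O(\omega^{-2}),\qquad
\E[\relu(z)\cos\omega z]=-\frac{\phi(0)}{\omega^2}+O(\omega^{-3}).
\end{equation}
A best approximation $p$ to either function has $\|p\|_1\le2$. Take $\omega=(1+\eta)\sqrt{2m}$ and
\[
W(z)=\sign(\sin\omega z)=\frac4\pi\sum_{j\ge1\text{ odd}}\frac{\sin j\omega z}j .
\]
The series converges in Gaussian $L_2$, because $\omega z$ modulo $2\pi$ has a bounded density. By~\eqref{eq:parts} and $\sum_{j\text{ odd}}j^{-2}=\pi^2/8$, we have $\E[\sign(z)W(z)]=\pi\phi(0)/\omega+O(\omega^{-2})$. By Lemma~\ref{lem:high}, $\E[pW]$ is exponentially small in $m$. Therefore
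\[
\kappa_m\ge\err_m(\sign)\ge\E[(\sign-p)W]\ge\frac{1-o(1)}{1+\eta}\sqrt{\frac\pi{4m}} .
\]
Since $\eta$ was arbitrary, the first claim follows. Testing $\relu-p$ against $-\cos(2\sqrt{2m}\,z)$ in the same way gives $\err_m(\relu)\ge(1-o(1))\phi(0)/(8m)$, and $\phi(0)/8>1/25$.
\end{proof}

\section{SQ Bounds for Halfspaces at High Accuracy}\label{sec:small}

Theorem~\ref{thm:small} is the combination of the next two propositions.

\begin{proposition}\label{prop:small-lb}
Let $d\ge4$ and let $\eps\sqrt d$ be at most a sufficiently small absolute constant. Then every $(Q,\tau)$-learner for Problem~\ref{prob:LTF} has $Q/\tau^2\ge\frac13(5\eps\sqrt d)^{-(d-1)}$.
\end{proposition}

\begin{proposition}\label{prop:small-ub}
Let $d\ge4$ and $\eps\le1/\sqrt d$. Then some $(Q,\tau)$-learner for Problem~\ref{prob:LTF} has $Q/\tau^2\le(C/(\eps\sqrt d))^{d+C}$, where $C$ is an absolute constant.
\end{proposition}

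\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $C'$ be a large constant. If $\eps^2d\ge C'$, apply Theorem~\ref{thm:LTF} with $\delta=\pi/64$ and $s=\lceil\eps^{-2}\log(\eps^2d)\rceil$. Here $\sqrt{\eps^2d}\le d/s\le\eps^2d$, so the optimal $\log(Q/\tau^2)$ is $\Theta(\eps^{-2}\log(\eps^2d))$. If $\eps^2d\le1/C'$, it is $\Theta(d\log(1/(\eps^2d)))$ by Theorem~\ref{thm:small}. In between it is $\Theta(d)$, by monotonicity in $\eps$. In each case this is the order of $\log\binom{d+\lceil1/\eps^2\rceil}d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:small-lb}}

Here we use the family $g_v(x)=\sin(\omega\dotp vx)$ with $\omega=1/(5\eps)$. By~\eqref{eq:parts}, $g_v$ has correlation more than $3\eps$ with $\sign(\dotp vx)$. So a successful hypothesis has $\E[hg_v]>\eps$. The correlations within the family are
\[
\Gamma(u,v)=\E[g_ug_v]=\tfrac12\big(e^{-\omega^2\|u-v\|^2/2}-e^{-\omega^2\|u+v\|^2/2}\big).
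\]
The cap $\{u\in\Sp^{d-1}:\|u-v\|\le r\}$ lies on the boundary of the intersection of the unit ball with a ball of radius $r$. Surface area is monotone on convex bodies, so the cap has normalized measure at most $r^{d-1}$. With $a=(d-1)/2$, it follows that for every $v$,
\[
\E_u|\Gamma(u,v)|\le\E_ue^{-\omega^2\|u-v\|^2/2}\le\int_0^\infty e^{-t}\Big(\frac{2t}{\omega^2}\Big)^a\dd t\le\Big(\frac{2a}{\omega^2}\Big)^a\le(5\eps\sqrt d)^{d-1}=:\lambda .
\]
Let $\mathcal T$ map $\psi$ to the function $v\mapsto\E[\psi g_v]$. Then $\mathcal T\mathcal T^*$ has the symmetric kernel $\Gamma$, and Schur's test gives $\|\mathcal T\|^2\le\lambda$. Chebyshev's inequality now gives $\tail(t)\le\lambda/t^2$. By Lemma~\ref{lem:adv}, $Q\lambda/\tau^2+\lambda/\eps^2\ge2/3$. Finally, $\lambda/\eps^2=25d(5\eps\sqrt d)^{d-3}\le1/3$ under our assumptions. \qed

\subsection{Proof of Proposition~\ref{prop:small-ub}}

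Take a net of directions and a grid of Gaussian quantiles. This gives a set $\mathcal H$ of $O(1/\eps)^{d+1}$ halfspaces such that every halfspace disagrees with some member of $\mathcal H$ with probability at most $\eps/4$. It suffices to estimate $\E[yf(x)]$ within $3\eps/4$ for all $f\in\mathcal H$, and to output the $f$ with the largest estimate.

Let $R^2=2d+4\log(4/\eps)$, so that $\pr[\|x\|>R]\le2^{d/2}e^{-R^2/4}\le\eps/4$. Choose $\omega=O(1/\eps)$ so that the error in Lemma~\ref{lem:trig} is at most $\eps/4$. The coefficients in that lemma have total size at most $6\omega^2$. It is therefore enough to estimate
\[
b(\xi)=\E\big[y\,\ind\{\|x\|\le R\}\,e^{\ii\dotp\xi x}\big]
\]
within $\eps/(24\omega^2)$ for all $\xi$ in a known set $\Xi$. This set consists of $(1/\eps)^{O(d)}$ vectors of norm at most $\omega$.

For $\zeta\in\R^d$ define
\[
A(\zeta)=\E\big[y\,\ind\{\|x\|\le R\}\,e^{(\|x\|^2-R^2)/2}\,e^{\ii\dotp\zeta x}\big].
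\]
Then $|A(\zeta)|\le1$, and two queries estimate $A(\zeta)$ within $2\tau$. Moreover,
\[
b(\xi)=e^{R^2/2}\E_{\zeta\sim\normal(\xi,I)}[A(\zeta)].
\]
We need the last expectation to accuracy $\gamma=e^{-R^2/2}\eps/(24\omega^2)=\Omega(e^{-d}\eps^5)$.

We use a single sample for all $\xi$. Draw $\zeta_1,\dots,\zeta_N$ independently from $\normal(0,\sigma^2I)$, where $\sigma^2=1+\omega^2/d$. The density of $\normal(\xi,I)$ relative to this law is
\[
\ell_\xi(\zeta)=\sigma^d\exp\Big(\frac{\|\zeta\|^2}{2\sigma^2}-\frac{\|\zeta-\xi\|^2}2\Big)\le\sigma^d\exp\Big(\frac{\|\xi\|^2}{2(\sigma^2-1)}\Big)\le(\sigma\sqrt e)^d=:\Lambda .
\]
It has mean $1$, and hence second moment at most $\Lambda$. Take $N=O(\Lambda\gamma^{-2}d\log(1/\eps))$. By Bernstein's inequality and a union bound, with probability at least $2/3$ the empirical means of $\ell_\xi$ and of $\ell_\xi A$ are within $\gamma/2$ of their expectations for all $\xi\in\Xi$. In that event, replacing each $A(\zeta_i)$ by its estimate changes the second mean by at most $4\tau$. So $Q=2N$ and $\tau=\gamma/8$ suffice.

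We obtain $Q/\tau^2\le\Lambda\,2^{O(d)}\eps^{-O(1)}$. The proposition follows because $\Lambda=O(1/(\eps\sqrt d))^d$ and $1/\eps\le2^d/(\eps\sqrt d)$. \qed

\section{SQ Bounds for ReLU Regression}\label{sec:relu}

This section proves Theorem~\ref{thm:ReLU}. The lower bound follows from Section~\ref{sec:ltf}.

\begin{proof}[Proof of Theorem~\ref{thm:ReLU}(a)]
Let $m=\lfloor1/(75\sqrt\eps)\rfloor$, and take $\tilde g$ from Proposition~\ref{prop:exist} with $\eta=1/2$. Then $\mu=\E[\tilde g_v(x)\relu(\dotp vx)]\ge\sqrt\eps$. On $\D_v$, the function $2\mu\,\relu(\dotp vx)$ has loss $1-2\mu^2\le1-2\eps$. A successful hypothesis $h$ therefore has $L(h)\le1-\eps$. Clipping does not increase the loss, so we may assume $|h|\le1$. Since $L(h)\ge1-2\E[h\tilde g_v]$, we get $\E[h\tilde g_v]\ge\eps/2$. If $c$ is small enough, this exceeds $2(15s/d)^{m/2}$. Proposition~\ref{prop:hard} then gives $\tau<2(15s/d)^{m/2}\le(s/d)^{c/\sqrt\eps}$.
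\end{proof}

For the algorithm, fix integers $m\ge2$ and $J\ge3$, and cut $\R$ into $J$ intervals of Gaussian measure $1/J$. A unit vector $u$ cuts $\R^d$ into $J$ slabs, according to the interval that contains $\dotp ux$. Let $V_u$ be the space of functions that, on each slab, are polynomials of degree at most $m$ in the projection of $x$ onto $u^\perp$. Its dimension is at most $J\binom{d+m}m$. An orthonormal basis consists of the products of $\sqrt J$, the indicator of a slab, and a Hermite polynomial on $u^\perp$.

The first proposition shows that $V_u$ approximates a ReLU better as $u$ approaches its direction. The second turns an approximation into a hypothesis.

\begin{proposition}\label{prop:local}
Let $f(x)=a\,\relu(\dotp wx-t)$, with $a>0$ and $\|w\|=1$. For every unit vector $u$ there is $p\in V_u$ with $\|p\|_2\le2J3^m\|f\|_1$ and
\[
\|f-p\|_1\le\frac{C_0}m\,a\phi(t)\big(1-\dotp uw^2\big)+\frac{5a}{\sqrt J},
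\]
where $C_0$ is an absolute constant.
\end{proposition}

\begin{proposition}\label{prop:regress}
Given $u$, $B\ge1$ and $\gamma\in(0,1)$, an SQ algorithm can find $h:\R^d\to[-1,1]$ such that
\[
L(h)+\|h-f\|_2^2\le L(f)+4\|f-p\|_1+\gamma
\]
for every $f\in L_2$ and every $p\in V_u$ with $\|p\|_2\le B$. Its number of queries, inverse tolerance and running time, and the time to evaluate $h$, are $\poly(J\binom{d+m}m,B,1/\gamma)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:ReLU}(b)]
For a large constant $C_1$, set
\[
m=\lceil C_1/\sqrt\eps\rceil,\quad J=\lceil C_1/\eps^5\rceil,\quad B=4J3^m,\quad\gamma=\eps/32,\quad n=\lceil\log_4(64/\eps)\rceil .
\]
For a function $h$ let $M(h)=\E[h(x)(xx^\top-I)]$. The algorithm starts from $h_0=0$ and does the following for $j=0,\dots,n-1$.
\begin{enumerate}
\item Estimate $M(h_j)$ and compute a unit vector $u_j$ with $u_j^\top M(h_j)u_j\ge\lambda_{\max}(M(h_j))-2\eps$.
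\item Let $h_{j+1}$ be the output of Proposition~\ref{prop:regress} for $u_j$, $B$ and $\gamma$.
\end{enumerate}
It then estimates each of $L(h_0),\dots,L(h_n)$ within $\eps/4$, and returns the hypothesis with the smallest estimate. By Lemma~\ref{lem:trunc}, Step~1 needs $d^2$ queries of tolerance $1/\poly(d/\eps)$. The total cost is $\poly(\binom{d+m}m,3^m,1/\eps)=(2+d\sqrt\eps)^{O(1/\sqrt\eps)}$.

It remains to show that $L(h_j)\le\opt+\eps/2$ for some $j$. Suppose not. Choose a ReLU $f=a\,\relu(\dotp wx-t)$ with $a>0$, $\|w\|=1$ and $L(f)\le\opt+\eps/4$. This is possible because constant ReLUs are $L_2$ limits of such functions. Then
\begin{equation}\label{eq:fail}
L(h_j)>L(f)+\eps/4\qquad(0\le j\le n).
\end{equation}

We first bound the size of $f$. The case $j=0$ gives $L(f)\le1$, so $\|f\|_2\le2$. It also gives $\pr[f>0]\ge\eps/4$, because $y^2-(y-f)^2\le\ind\{f>0\}$. Hence $\pr[f>a\eps/4]\ge\eps/4-\phi(0)\eps/4\ge\eps/8$. Comparing with $\|f\|_2\le2$ yields $a\le23\eps^{-3/2}$.

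Let $\Delta_j=\|h_j-f\|_2$. Since $\E[\relu(z-t)(z^2-1)]=\phi(t)$, we have $M(f)=a\phi(t)ww^\top$. For a unit vector $e$, Cauchy--Schwarz gives $|e^\top(M(h_j)-M(f))e|\le\sqrt2\,\Delta_j$. Apply this to $e=u_j$ and to $e=w$, and use $u_j^\top M(h_j)u_j\ge w^\top M(h_j)w-2\eps$. The result is
\[
a\phi(t)\big(1-\dotp{u_j}w^2\big)\le3\Delta_j+2\eps .
\]
Propositions~\ref{prop:local} and~\ref{prop:regress} now give
\begin{align*}
L(h_{j+1})-L(f)+\Delta_{j+1}^2
&\le\frac{4C_0}m(3\Delta_j+2\eps)+\frac{20a}{\sqrt J}+\gamma\\
&\le\frac{\Delta_j^2}4+\frac{144C_0^2}{m^2}+\frac{8C_0\eps}m+\frac{20a}{\sqrt J}+\gamma
\ \le\ \frac{\Delta_j^2}4+\frac\eps8,
\end{align*}
provided that $C_1$ is large enough. By~\eqref{eq:fail}, $\Delta_{j+1}^2\le\Delta_j^2/4-\eps/8$. As $\Delta_0\le2$, we reach $\Delta_n^2\le4^{1-n}-\eps/8<0$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

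We use Freud's Jackson--Favard inequality for the Gaussian weight.

\begin{fact}[\cite{Fre77}; see the survey~\cite{Lub07}]\label{fact:freud}
There is an absolute constant $C$ such that $\err_m(F)\le Cm^{-1/2}\|F'\|_1$ for every $m\ge1$ and every locally absolutely continuous $F:\R\to\R$ with $\|F'\|_1<\infty$.
\end{fact}

Subtracting from $F$ an antiderivative of the best approximation to $F'$ gives $\err_m(F)\le Cm^{-1/2}\err_{m-1}(F')$. A second application gives $\err_m(F)\le C_0\|F''\|_1/m$ for $m\ge2$. Apply this to the average of $\relu(\cdot-t')$ over $t'$ in a short interval around $t$, and let the interval shrink. We obtain
\begin{equation}\label{eq:relu-jackson}
\err_m(\relu(\cdot-t))\le C_0\,\phi(t)/m\qquad\text{for all }t\in\R .
\end{equation}

Write $w=\alpha u+\beta v$, where $v$ is a unit vector orthogonal to $u$ and $\beta=\sqrt{1-\dotp uw^2}$. Let $r=\dotp ux$ and $z=\dotp vx$. These are independent Gaussians, and $f(x)=f_r(z)$ with $f_r(z)=a\,\relu(\alpha r+\beta z-t)$. If $\beta>0$, then~\eqref{eq:relu-jackson} gives
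\[
\err_m(f_r)\le e(r):=\frac{C_0}m\,a\beta\,\phi\Big(\frac{t-\alpha r}\beta\Big).
\]
If $\beta=0$, then $f_r$ is constant and we put $e(r)=0$. In both cases $\E[e(r)]=C_0a\beta^2\phi(t)/m$, because $\alpha r+\beta z$ is a standard Gaussian.

Let $r'$ be a fresh Gaussian conditioned to lie in the same interval as $r$. By Cauchy--Schwarz, the two unbounded intervals contribute at most $2\sqrt{2/J}$ to $\E|r-r'|$. By Chebyshev's inequality the other intervals have total length at most $\sqrt{2J}$, so they contribute at most $\sqrt{2/J}$. Thus $\E|r-r'|\le5/\sqrt J$.

In each interval $I$, choose a point $r_I$ at which the function
\[
r'\mapsto a\E\big[\,|r-r'|\ \big|\ r\in I\,\big]+e(r')
\]
is at most its Gaussian average over $I$. On the slab of $I$, let $p$ be the best degree-$m$ approximation to $f_{r_I}(z)$. Then $p\in V_u$. Since $|f_r-f_{r_I}|\le a|r-r_I|$, we have $\|f-p\|_1\le a\E|r-r'|+\E[e(r')]$, which is at most the stated error.

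Replacing $p$ by $0$ if that is a better approximation, we may assume $\|p\|_1\le2\|f\|_1$. The polynomial on each slab then has $L_1$ norm at most $2J\|f\|_1$. Applying Fact~\ref{fact:hyper} on each slab gives the bound on $\|p\|_2$. \qed

\subsection{Proof of Proposition~\ref{prop:regress}}

Run the iteration of Fact~\ref{fact:ogd} on the ball of radius $B$ in $V_u$, for $T=\lceil(12B/\gamma)^2\rceil$ steps. At step $i$ put $h_i=\clip(p_i)$. Using Lemma~\ref{lem:trunc} with $r=2$, estimate the correlation of $h_i-y$ with each basis function. We do this accurately enough to obtain $G_i\in V_u$ within distance $\gamma/(8B)$ of the projection of $h_i-y$ onto $V_u$. Since $|h_i-y|\le2$, we have $\|G_i\|_2\le3$. The output is $h=\frac1T\sum_ih_i$, and the cost is as claimed.

For $p\in V_u$ with $\|p\|_2\le B$, Fact~\ref{fact:ogd} gives
\begin{equation}\label{eq:regret}
\frac1T\sum_{i=1}^T\E[(h_i-y)(p_i-p)]\le\frac{3B}{\sqrt T}+\frac\gamma{8B}\cdot2B\le\frac\gamma2 .
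\end{equation}
Because $h_i(x)$ is the point of $[-1,1]$ nearest to $p_i(x)$, and $y\in[-1,1]$, we have $(y-h_i)(p_i-h_i)\le0$. Hence, pointwise,
\begin{align*}
(h_i-y)^2+(h_i-f)^2-(f-y)^2
&=2(y-h_i)\big[(f-p)+(p-p_i)+(p_i-h_i)\big]\\
&\le4|f-p|+2(h_i-y)(p_i-p).
\end{align*}
Take expectations, average over $i$ and use~\eqref{eq:regret}. The left side is convex in $h_i$, so we conclude that $L(h)+\|h-f\|_2^2-L(f)\le4\|f-p\|_1+\gamma$. \qed

\end{document}
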